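# Breiman's Random Forests Run on the Informative Clock: End Cuts and Dimension-Free Rates under Feature Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the random feature subset at a node contains no informative variable, a random forest must split on noise. In the midpoint model of CART forests, each such split discards half of the cell, and the convergence exponent deteriorates with the frequency of these nodes. We prove that Breiman's algorithm, with empirical CART thresholds and bootstrap resampling, does not pay this price. Simultaneously along all branches of logarithmic depth, all but $o(\log n)$ noise splits are end cuts, even though every split reuses the same data. As a consequence, in any fixed dimension $d\ge33$, the forest with the default of $\lfloor d/3\rfloor$ candidate features and a suitable node size has mean squared error $n^{-2/(s+2)+o(1)}$ for $C^1$ functions of $s\ge2$ variables with nonvanishing partial derivatives. This exponent is minimax optimal. Under the sufficient impurity decrease condition, and with a mild depth cap, we obtain an exponent free of $d$ for every number of candidate features, including one. The proof rests on the fact that peaks of a noise partial-sum process are almost never slow points.

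## 1. Introduction

Random forests (Breiman 2001) are routinely applied to data in which most covariates are irrelevant. They are widely believed to converge at a rate governed by the number $s$ of informative covariates and not by the ambient dimension $d$. Biau (2012) proved such a statement for a stylized forest, under the hypothesis that almost all splits fall on informative coordinates.

The actual algorithm violates this hypothesis by design. Each node sees only a random subset of $m$ coordinates, called the mask. The mask contains an informative coordinate with probability
$$q=1-\binom{d-s}{m}\Big/\binom dm ,$$
and the node is split whether it does or not. If $m\le d-s$, a fixed proportion of all splits is made on noise, however large the sample is.

Mei, Fan, Leng and Lv (2026) computed the cost of these splits for population CART with midpoint thresholds. They treat tree growth as an allocation process with two levers: the opportunity rate $q$, and the strength with which greedy selection balances the informative coordinates. At depth $\ell$, and up to powers of $\ell$, they find that a well-balanced forest has
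$$\text{squared bias }\ (1-q+q2^{-1/s})^{2\ell},\qquad \text{variance }\ 2^\ell/n. \tag{1}$$
The resulting exponent is below $2/(s+2)$ whenever $q<1$, and it vanishes with $q$. They leave empirical CART with data-driven thresholds open.

We show that for empirical CART the first lever *disappears from the exponent*. The cause is end-cut preference: on a noise coordinate, the best empirical threshold tends to lie near an end of the cell, so the split removes almost nothing. Ishwaran (2015) suggested that this helps forests recover from splits on noise.

Turning that suggestion into a rate faces two obstacles. First, the risk is polynomially small, so it is affected by polynomially rare branches. A limit theorem for a typical split is not enough. Second, end cuts come from the law of the iterated logarithm at the faces of a cell. That law fails at exceptional locations, called slow points, and the faces are chosen from the same data.

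We overcome both obstacles by using how a face is created. It maximizes an earlier split criterion, so it is a peak of a partial-sum process. Peaks that are also slow are rare enough for a union bound over all branches.

The paper makes three contributions.

- We prove an end-cut theorem for entire branches (Theorem 1). It implies that a tree grows only when the mask is informative, up to a factor $n^{o(1)}$ (Theorem 2).
- We show that Breiman's forest attains the sparse minimax exponent for smooth monotone signals whenever $(m-1)/(d-1)\ge\min\{1-2^{-1/2},(\log4)/s\}$ (Theorem 3 and Corollary 1).
- We obtain dimension-free exponents for every $m$, without smoothness or monotonicity, under sufficient impurity decrease (Theorem 4).

### 1.1. Related works

Klusowski (2021) found the sharp rate of the stylized forest of Biau (2012). For data-driven splits, sparsity adaptation has been proved when all features are examined at each node (Scornet et al. 2015; Syrgkanis and Zampetakis 2020), or when insignificant splits are suppressed (Wager and Walther 2015; Xu et al. 2026). Vu and Watson (2026) obtain minimax rates over a spectral class under an assumed lower bound on the gain of successive splits.

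The closest risk bounds with feature subsampling are those of Chi et al. (2022) and Klusowski and Tian (2024). They allow growing $d$ and dependent covariates. However, they charge every split against a depth budget of at most $\log_2n$, so their bounds deteriorate as $m/d$ decreases. To our knowledge, no earlier result gives an exponent free of $d$ and $m$, or the sparse minimax exponent, when splits on continuous noise variables are forced.

End-cut preference for a single split goes back to Breiman et al. (1984). It was quantified by Cattaneo et al. (2022) and Xu et al. (2026), who emphasize its harm to pointwise accuracy. Slow points of Brownian motion are due to Kahane (1974). Our count of them follows the classical comparison between a square-root boundary probability and the number of candidate locations (Breiman 1967; Davis 1983). The informative clock and the greedy count process are taken from Mei et al. (2026). The exponential potential in Lemma 4 is a standard device in balanced allocation (Peres et al. 2015).

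Section 2 specifies the model and the algorithm. Section 3 states the structural results, and Section 4 gives the risk bounds. Sections 5 and 6 discuss tuning and limitations. All proofs are in the Supplementary Material.

## 2. Model and informative-time formulation

### 2.1. Sparse regression and Breiman's algorithm

We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$. The informative set $S\subset[d]$ has size $s$ and is unknown. We call the other coordinates *noise coordinates*.

**Assumption 1.** The density of $X_S$ is bounded above and away from zero. The noise coordinates are independent, uniform, and independent of $X_S$. Moreover, $Y=\mu(X_S)+\varepsilon$ with $|\mu|\le1$, where $\varepsilon$ is independent of $X$, centered and sub-Gaussian, with variance $\sigma^2>0$.

Write $|E|=\mathbb P(X\in E)$ for the *mass* of a box $E$, and $\bar\mu_E=\mathbb E[Y\mid X\in E]$. The norm $\|\cdot\|$ is the $L^2$ norm under the law of $X$.

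Each tree draws a bootstrap sample with multiplicities $\xi_1,\dots,\xi_n$. Let $N(C)=\sum_i\xi_i\mathbf 1\{X_i\in C\}$, and let $\bar Y_C$ be the corresponding weighted mean response. Cutting $C$ along coordinate $j$ at $z$ gives children $C_L,C_R$ and the *score*
$$\widehat\Lambda(C,j,z)=\sqrt{N(C_L)N(C_R)/N(C)}\;\bigl|\bar Y_{C_L}-\bar Y_{C_R}\bigr|. \tag{2}$$
Its square is the decrease in the residual sum of squares. We set the score to zero if a child is empty.

A node is split if $N(C)\ge k$ and it contains two distinct observations. It draws a uniform mask of $m$ coordinates. Among cuts along these coordinates with nonempty children, it takes one of largest score, with ties resolved by a fixed rule. There is no other constraint on the children. A leaf $C$ predicts $\bar Y_C$. The forest $\hat\mu$ averages $B$ trees, and $\mathrm{MSE}=\mathbb E\|\hat\mu-\mu\|^2$.

We call this *Breiman's forest*. The *capped forest* also stops at depth $\lceil\log^2n\rceil$.

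Throughout, $d,s,m$, the noise law and the constants in the assumptions are fixed. We take $n^\zeta\le k\le n$ for a fixed $\zeta>0$. All $o(1)$ terms are uniform in $\mu$ and $k$. The letters $c,K$ denote positive constants that may change from line to line.

### 2.2. Masks and informative time

The masks met along any one branch are i.i.d. The law of a tree's prediction at a given point is therefore unchanged if all nodes at depth $t-1$ share one mask $U_t$. Let $\mathcal T_U$ be the tree grown in this way from $U=(U_1,U_2,\dots)$. The *informative clock* is
$$M_t=\#\{i\le t:U_i\cap S\ne\varnothing\}.$$

The *greedy count process* $Z_r\in\mathbb N_0^S$ starts at zero. At the $r$th informative mask, it adds one to a smallest count among the informative coordinates offered, with ties broken by index. It depends only on $U$.

Let $q_r=1-\binom{d-r}{m}/\binom dm$ be the probability that a mask meets a given set of $r$ coordinates. Thus $q_1=m/d$ and $q_s=q$. Define
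$$\lambda=\max_{1\le r\le s}\Bigl\{1-\frac{q_r}{q}\bigl(1-2^{-1/r}\bigr)\Bigr\},\qquad a=-2\log_2\lambda. \tag{3}$$
The term $r=s$ shows that $\lambda\ge2^{-1/s}$, so $a\le2/s$. Note that (3) involves only the law of a mask *given that it is informative*.

## 3. End cuts and the informative clock

**Definition 1 (Noise chain).** Fix a noise coordinate $j$, and write boxes as $A\times I$, where $I$ is the side along $j$. A *noise chain* is a sequence of boxes $C_i=A_i\times I_i$ and thresholds $z_i$, $1\le i\le r$, such that:

1. $z_i$ maximizes $\widehat\Lambda(C_i,j,\cdot)$;
2. $I_{i+1}$ is one of the two parts into which $z_i$ divides $I_i$;
3. $A_{i+1}\subset A_i$.

Cut $i$ is *$\eta$-central* if both parts of $I_i$ have length at least $\eta|I_i|$.

The nodes of a branch that are cut along $j$ form a noise chain. The definition allows more, since the cross-sections $A_i$ may be chosen by an adversary who sees all the data.

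**Theorem 1 (End cuts along all branches).** *Let Assumption 1 hold, and fix $\zeta,\eta,\epsilon,\nu,K_0>0$. For large $n$, the following holds with probability at least $1-n^{-\nu}$ over the sample and one bootstrap draw. Every noise chain with $r\le K_0\log n$ and $n|C_r|\ge n^\zeta$ has at most $\epsilon\log n$ cuts that are $\eta$-central.*

Theorem 1 uses no randomness of the masks and no sample splitting. This uniformity lets us control the rare branches that affect the risk.

**Theorem 2 (Trees grow on the informative clock).** *Let Assumption 1 hold, and fix $\epsilon,\nu,K_0>0$. For large $n$, with probability at least $1-n^{-\nu}$, for every mask sequence $U$ and every $t\le K_0\log n$,*
$$\#\{\text{nodes of }\mathcal T_U\text{ at depth }t\}\le n^\epsilon\,2^{M_t}. \tag{4}$$

A midpoint tree has $2^t$ nodes at depth $t$, whereas $M_t\approx qt$. Theorem 2 therefore says that an empirical CART tree can spend essentially its whole budget of $\log_2(n/k)$ halvings on informative masks.

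## 4. Statistical consequences

### 4.1. The minimax exponent for smooth monotone signals

**Assumption 2.** The covariate $X$ is uniform and $s\ge2$. The function $\mu$ is $C^1$, with $c_0\le|\partial_j\mu|\le1/c_0$ for $j\in S$. Its partial derivatives have a fixed modulus of continuity $\omega$, where $\omega(0+)=0$.

After rescaling, this includes the sparse linear model of Mei et al. (2026) with $s\ge2$. It also allows interactions.

**Theorem 3 (Risk on informative time).** *Let Assumptions 1 and 2 hold, and let $B\ge k$. For every $1\le m\le d$, the capped forest satisfies*
$$\mathrm{MSE}\le n^{o(1)}\bigl\{(k/n)^{a}+1/k\bigr\}. \tag{5}$$
*If $k\ge n^{2/(s+2)}(\log n)^{30}$, then (5) also holds for Breiman's forest without a cap.*

With $k=n^{a/(1+a)}$, the capped forest has exponent at least $a/(1+a)$. The next result evaluates $a$.

**Proposition 1.** *For all $d$ and $m$, we have $\lambda\le1-1/(2s)$. Moreover, $a=2/s$ if $s\ge2$ and*
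$$\frac{m-1}{d-1}\ \ge\ \min\Bigl\{1-\frac1{\sqrt2},\ \frac{\log4}{s}\Bigr\}. \tag{6}$$

By the first part, even $m=1$ achieves the exponent that Klusowski (2021) obtained for a midpoint forest that is *told* the set $S$. Since $1-2^{-1/2}\approx0.293$, condition (6) holds for the default $m=\lfloor d/3\rfloor$ for all $s\ge2$ once $d\ge33$.

**Corollary 1 (Sparsity adaptation of Breiman's forest).** *Let Assumptions 1 and 2 and condition (6) hold. Take $k=\lceil n^{2/(s+2)}(\log n)^{30}\rceil$ and $B\ge k$. Then Breiman's forest satisfies*
$$\mathrm{MSE}\le n^{-2/(s+2)+o(1)}.$$
*For Gaussian noise, $c_0<1/s$ and $\omega(r)=1/\log(e/r)$, no estimator has a larger exponent uniformly over this class, even if $S$ is known.*

Table 1 compares these exponents with those obtained by optimizing (1). Sampling noise in the thresholds makes the actual algorithm polynomially better than its midpoint idealization.

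**Table 1.** Convergence exponents for $d=100$.

| $s$ | $m$ | $q$ | Midpoint formula (1) | Theorem 3 | Minimax |
|---|---|---|---|---|---|
| 2 | 33 | 0.55 | 0.34 | 0.50 | 0.50 |
| 2 | 1 | 0.02 | 0.02 | 0.45 | 0.50 |
| 5 | 33 | 0.87 | 0.26 | 0.29 | 0.29 |
| 5 | 1 | 0.05 | 0.02 | 0.23 | 0.29 |

### 4.2. Dimension-free rates under sufficient impurity decrease

Let $\mathcal V(C)=\mathbb E[(\mu-\bar\mu_C)^2;X\in C]$. The following is the sufficient impurity decrease condition of Chi et al. (2022).

**Assumption 3.** There is $\alpha\in(0,1)$ such that every box $C$ has a cut with $\mathcal V(C_L)+\mathcal V(C_R)\le(1-\alpha)\mathcal V(C)$.

**Theorem 4.** *Let Assumptions 1 and 3 hold, and put $a'=-\log_2(1-\alpha q_1/q)$. Then $a'\ge\alpha/s$. For every $1\le m\le d$ and $B\ge1$, the capped forest satisfies*
$$\mathrm{MSE}\le n^{o(1)}\bigl\{(k/n)^{a'/(1+a')}+1/k\bigr\}.$$
*In particular, $k=n^{\alpha/(s+2\alpha)}$ gives $\mathrm{MSE}\le n^{-\alpha/(s+2\alpha)+o(1)}$.*

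Counting all splits gives a contraction of $1-\alpha m/d$ per halving. Theorem 4 replaces $m/d$ by $q_1/q$, which is never below $1/s$.

## 5. Design guidance

In our exponents, the mask size matters only through competition among informative features. Lowering $m$ makes the tree deeper, but the additional noise splits consume little data.

This benefit requires the tree to keep growing after a noise split, which favors stopping by node size over a tight depth limit. It also requires unbalanced cuts to be allowed. Midpoint thresholds exclude end cuts, and so do rules that force each child to hold a fixed fraction of its parent. Both devices are common in the theory of forests, and both remove the mechanism studied here.

## 6. Discussions

The allocation model of Mei et al. (2026) yields valid risk bounds for Breiman's forest once it is run on informative time. The loss it attributes to uninformative masks comes from fixing the thresholds.

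Our results have limits. The dimension is fixed, and the noise coordinates are independent. The $o(1)$ terms are not quantified, so $q$ may still matter at practical sample sizes. We do not prove that (6) is necessary, or that Theorem 3 is sharp when $a<2/s$. Extending Theorem 1 to rapidly growing $d$ and to correlated noise coordinates remains open.

---

# Supplementary Material

## A. Technical preparation and results

The four lemmas below are proved in Appendix C. Put $L=(\log n)^5$, and take $n$ large throughout.

### A.1. Poissonization and uniform concentration

In the *Poisson model*, the sample size is Poisson$(n)$ and the $\xi_i$ are independent Poisson$(1)$ variables. Conditioning the sample size and $\sum_i\xi_i$ both to equal $n$ recovers the original model. This conditioning event has probability at least $c/n$. Hence probability bounds transfer from the Poisson model at the cost of a factor $Kn$.

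Define
$$W_0(E)=N(E)-n|E|,\qquad W_1(E)=\sum_i\xi_iY_i\mathbf 1\{X_i\in E\}-n|E|\bar\mu_E .$$
In the Poisson model these are centered, and they are independent over disjoint sets.

Let $\Lambda(C,j,z)$ be the score (2) with $N(\cdot)$ and $\bar Y$ replaced by $n|\cdot|$ and $\bar\mu$. Then
$$\Lambda^2/n=\mathcal V(C)-\mathcal V(C_L)-\mathcal V(C_R),$$
and $\Lambda=0$ along noise coordinates.

**Lemma 1.** *In either model there is an event $\mathcal E$, with $\mathbb P(\mathcal E^c)=O(n^{-\nu})$ for every $\nu$, on which all $\xi_i$ and $|Y_i|$ are at most $L$ and the following hold for all boxes and cuts:*
$$|W_0(E)|+|W_1(E)|\le L\sqrt{n|E|\vee1}, \tag{A.1}$$
$$|\bar Y_E-\bar\mu_E|\le KL^2/\sqrt{n|E|}\quad\text{if }N(E)>0, \tag{A.2}$$
$$|\widehat\Lambda(C,j,z)-\Lambda(C,j,z)|\le KL^2. \tag{A.3}$$

On $\mathcal E$, internal nodes have mass at least $k/(2n)$. Leaves not created by the cap have mass at most $2k/n$.

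### A.2. Slow peaks

Fix a noise coordinate $j$. For a cross-section $A$, write $|A|$ and $\bar\mu_A$ for the mass and mean of $A\times[0,1]$. Then $|A\times I|=|A||I|$ and $\bar\mu_{A\times I}=\bar\mu_A$. Put
$$G_A(z)=\frac{\sum_i\xi_i(Y_i-\bar\mu_A)\mathbf 1\{X_i\in A\times[0,z]\}}{\sqrt{n|A|}}=\frac{(W_1-\bar\mu_AW_0)(A\times[0,z])}{\sqrt{n|A|}} .$$

Let $[z-\bar u,z+\bar u]\subset[0,1]$. We call $z$ a *$(\delta,H)$-slow peak* for $(A,A')$ on the scales $[\underline u,\bar u]$ if there are signs $\varsigma,\varsigma'$ such that, for all $u\in[\underline u,\bar u]$,
$$\varsigma\{G_A(z\pm u)-G_A(z)\}\le\delta\sqrt u,\qquad |G_{A'}(z+\varsigma'u)-G_{A'}(z)|\le H\sqrt u. \tag{A.4}$$
The first inequality is required on both sides of $z$.

**Lemma 2.** *For every $H$ there are $\delta>0$, $c_1\in(0,1]$ and $K$ with the following property. In the Poisson model, for deterministic $A,A',z,\underline u,\bar u$ with $n\underline u\min(|A|,|A'|)\ge K$, the probability of (A.4) is at most $K(\underline u/\bar u)^{1+c_1}$.*

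What matters is that the exponent exceeds one. The bound therefore survives a sum over all locations $z$.

### A.3. The informative sides

Let $D(C)$ be the longest informative side of $C$, and put $h=2L^3/\sqrt k$.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and work on $\mathcal E$.*

*(i) Suppose that the longest informative side offered at an internal node has length $w^*\ge h$. Then CART cuts an informative side of length $w\ge cw^*$. The relative position $v$ of the cut satisfies $v\in[c,1-c]$ and $|v-\frac12|^2\le K\{\omega(w)+1/L\}$.*

*(ii) Fix $\epsilon,K_0>0$. For every $U$, every node $C$ of $\mathcal T_U$ at depth $t\le K_0\log n$ satisfies*
$$D(C)\le n^\epsilon\max\bigl\{h,\,2^{-\min_jZ_{M_t,j}}\bigr\}.$$

**Lemma 4.** *For all $r\ge0$, we have $\mathbb E\,2^{-\min_jZ_{r,j}}\le e^{K\sqrt r}\lambda^r$.*

## B. Proofs of main results

### B.1. Proof of Theorem 1

We first show that few central cuts have a large score. We then show that most of the remaining central cuts produce slow peaks. Finally, we bound the number of these slow peaks by a constant.

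Since $\nu$ is arbitrary, it suffices to treat one noise coordinate $j$ in the Poisson model. Deterministic estimates are made on $\mathcal E$, and "central" means $\eta$-central.

**Step 1: Central cuts with a large score.** Let $P=\lfloor\log_2n\rfloor$. Consider a sequence of dyadic boxes that starts from the unit cube and halves one side at each of $P$ steps. There are $(2d)^P$ such sequences. Let $Q_p$ be the $p$th box, tripled about its center and intersected with the cube. Then $Q_0\supset\dots\supset Q_P$. Put $Q_{P+1}=\varnothing$ and
$$V_p=(n2^{-p})^{-1/2}\sup_{E\text{ box},\ e\in\{0,1\}}\bigl|W_e\bigl(E\cap(Q_p\setminus Q_{p+1})\bigr)\bigr| .$$
For a fixed sequence, the $V_p$ are independent.

We claim that their moments of every order are uniformly bounded. For a fixed set $F$, the field $x\mapsto W_e([0,x]\cap F)$ is a $d$-parameter martingale with independent increments. By Cairoli's inequality (Khoshnevisan 2002), the $L^b$ norm of its supremum is at most $(b/(b-1))^d\|W_e(F)\|_{L^b}$ for $b>1$. For $F\subset Q_p$, each cumulant of $W_e(F)$ is $O(n2^{-p})$, and $n2^{-p}\ge1$. The claim follows because every box is a signed sum of $2^d$ lower orthants.

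Call a level $p$ *loud* if $V_{p'}>H_02^{(p'-p)/4}$ for some $p'\ge p$. The number of loud levels is at most $\sum_p\chi(V_p/H_0)$, where $\chi(y)=(1+4\log_2y)\mathbf 1\{y>1\}$. Given $\Theta$, the moment bounds give $\mathbb Ee^{\Theta\chi(V_p/H_0)}\le2$ for large $H_0$. So the probability that some sequence has more than $\epsilon'\log n$ loud levels is at most
$$(2d)^P\,2^{P+1}\,n^{-\Theta\epsilon'}.$$
Take $\epsilon'=\epsilon/(3+3/\eta)$, and choose $\Theta$ so that this is $O(n^{-\nu})$. At a level that is not loud, summing over the shells gives
$$|W_e(E)|\le7H_0\sqrt{n2^{-p}}\quad\text{for all boxes }E\subset Q_p. \tag{A.5}$$

Now take a noise chain and a point $x\in C_r$. Round each side length of $C_i$ up to a power of two, and take the dyadic box with these side lengths that contains $x$. These boxes are nested, so they belong to one of our sequences. Thus $C_i\subset Q_p$ for a level $p$ with $|C_i|\asymp2^{-p}$.

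A central cut shortens $I_i$ by a factor of at most $1-\eta$, so at most $1+1/\eta$ central cuts share a level. The two children of a central cut have the same population mean, and both have weight of order $n2^{-p}$. If the level is not loud, (A.5) therefore bounds the score by a constant $H$. Hence at most $(\epsilon/3)\log n$ central cuts of any chain have a score above $H$.

**Step 2: Quiet cuts produce slow peaks.** Let $\delta,c_1$ be given by Lemma 2 for the constant $4H$. Set
$$R=\lceil3K_0/\epsilon\rceil,\qquad\Gamma=12/c_1,\qquad b_e=\tfrac12\zeta\,\Gamma^{e-R}\quad(0\le e\le R).$$
Call a central cut $i$ *quiet* if its score is at most $H$ and there is a preceding central cut whose most recent index $i'$ satisfies $i-i'\le R$. At most $(2\epsilon/3)\log n+1$ central cuts are not quiet. It remains to bound the number of quiet cuts by a constant.

Fix a quiet cut $i$. Let $w$ be the power of two with $w\le|I_i|<2w$. Let $\rho_l$ be the length of the shorter part of cut $l$. There are fewer than $R$ indices strictly between $i'$ and $i$. So for some $b\in\{b_0,\dots,b_{R-1}\}$, none of them has $\rho_l\in[wn^{-\Gamma b},wn^{-b})$.

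Let $l\in[i',i)$ be the last index with $\rho_l\ge wn^{-b}$. It exists because $\rho_{i'}\ge\eta w$. Every cut strictly between $l$ and $i$ has a shorter part of length below $wn^{-\Gamma b}<|I_i|$, so the chain keeps the longer part. Hence $z:=z_l$ lies within $Rwn^{-\Gamma b}$ of an endpoint of $I_i$. Put
$$A=A_l,\qquad A'=A_i,\qquad\underline u=wn^{-\Gamma b/2},\qquad\bar u=wn^{-2b}.$$
Then $n|A|\underline u\ge n|A'|\underline u\ge n^{\zeta/2}$. We claim that $z$ is an $(o(1),2H)$-slow peak on these scales.

*The peak condition.* Cut $l$ minimizes the residual sum of squares among two-piece constant fits along $j$. Let $\bar Y_L,\bar Y_R$ be its fitted values, and let $\tilde Y$ be their average. Keep these values and move the threshold from $z$ to $z+u$. The residual sum of squares changes by
$$2(\bar Y_R-\bar Y_L)\sum_{X_g\in A\times(z,z+u]}\xi_g(Y_g-\tilde Y),$$
which must be nonnegative. Moving the threshold to $z-u$ gives the opposite sign for the sum over $(z-u,z]$. If $\bar Y_L=\bar Y_R$, all scores vanish, and so do these sums.

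By (A.2), $|\tilde Y-\bar\mu_A|\le KL^2/\sqrt{n|A|\rho_l}$. Each slab has weight at most $2n|A|u$. With $\varsigma$ the sign of $\bar Y_L-\bar Y_R$, we obtain
$$\varsigma\{G_A(z\pm u)-G_A(z)\}\le KL^2u/\sqrt{\rho_l}\le KL^2n^{-b/2}\sqrt u .$$

*The slow condition.* Suppose that $z$ is near the left endpoint of $I_i$; the other case is symmetric. The cut of $C_i$ at $z+u$ has score at most $H$. By (2), its left child $E$ satisfies
$$\Bigl|\sum_{X_g\in E}\xi_g(Y_g-\bar Y_{C_i})\Bigr|\le H\sqrt{N(E)}\le H\sqrt{2n|A'|u}.$$
By (A.2) and $u\le wn^{-2b}$, replacing $\bar Y_{C_i}$ by $\bar\mu_{A'}$ costs $o(\sqrt{n|A'|u})$. By (A.1), so does adding the gap between $z$ and $I_i$, whose length is at most $Run^{-\Gamma b/2}$. This proves the claim.

Distinct quiet cuts give distinct indices $l$. If $l<l'$, then $z_l$ is not interior to $I_{l'}$. Writing $\bar u'$ for the upper scale of the later peak, we get
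$$|z_l-z_{l'}|\ge\rho_{l'}\ge n^{b_0}\bar u'. \tag{A.6}$$

**Step 3: Counting slow peaks.** Suppose that a chain has $R'$ quiet cuts, where $R'$ is a constant chosen below. Fix $x\in C_r\cap n^{-1}\mathbb Z^d$. We round each of the $R'$ slow peaks as follows.

- Round $z$ to a multiple of $\underline uL^{-3}$.
- If a side of $A$ or $A'$ has length in $(2^{-g-1},2^{-g}]$, round its endpoints outward to multiples of $2^{-g}/\lceil L^3\rceil$.

This changes each slab in (A.4) by boundedly many boxes of relative mass $O(L^{-3})$. It changes $\bar\mu_A$ and $\bar\mu_{A'}$ by $O(L^{-3})$. By (A.1), the increments in (A.4) change by $o(\sqrt u)$.

The cross-sections contain the projection of $x$, and $|z-x_j|\le4w$. Hence, given $x$ and $b$, a rounded peak has at most $L^Kn^{\Gamma b/2}$ possible values of $(w,A,A',z)$.

Call $[z-\bar u,z+\bar u]$ the *window* of a rounded peak. By (A.6), the ordered list of rounded peaks has the following separation property:

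> For each peak and each $u\in[\underline u,\bar u]$, every later window that meets $[z-u,z+u]$ has length at most $uL^{-3}$.

Fix a deterministic list with this property. For each peak, define *censored* versions of $G_A$ and $G_{A'}$ by deleting the observations whose $j$th coordinate lies in a later window. By separation and (A.1), censoring changes the increments in (A.4) by $o(\sqrt u)$ on $\mathcal E$.

Let $F_p$ be the event that the $p$th point is a $(\delta/2,3H)$-slow peak of its censored processes. If the list comes from a chain, then all the $F_p$ occur on $\mathcal E$. They depend on disjoint parts of the $j$th axis, so they are independent.

Conversely, $F_p\cap\mathcal E$ implies a $(\delta,4H)$-slow peak of the uncensored processes. Lemmas 1 and 2 therefore give
$$\mathbb P(F_p)\le Kn^{-(1+c_1)(\Gamma/2-2)b}.$$
Our choice of $\Gamma$ ensures that $\Gamma/2-(1+c_1)(\Gamma/2-2)\le-2$. Summing over the possible values of one peak thus gives at most $RL^Kn^{-2b_0}\le n^{-b_0}$.

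Summing also over $x$, the probability that $\mathcal E$ holds and some chain has $R'$ quiet cuts is at most $(n+1)^dn^{-b_0R'}$. Choose $R'>(d+\nu)/b_0$. This completes the proof of Theorem 1. ∎

### B.2. Proof of Theorem 2

We count nodes with a weight that end cuts barely increase. Fix $\theta,\eta,\epsilon'>0$. Let $\kappa(C)$ be the number of $\eta$-central noise cuts above the node $C$, and put
$$\Phi_t=\sum_{C\text{ at depth }t}|C|^\theta\,2^{-\kappa(C)} .$$

Any step at most doubles $\Phi_t$. If the mask is uninformative, every cut at that depth is a noise cut. A central one does not increase the contribution of its node, and any other multiplies it by at most $1+\eta^\theta$. Hence
$$\Phi_t\le2^{M_t}(1+\eta^\theta)^t .$$

Apply Theorem 1 with $\zeta/2$ and $\epsilon'$. Every internal node at depth $t\le K_0\log n$ then has $\kappa(C)\le d\epsilon'\log n$ and $|C|\ge1/n$. So the number of internal nodes at depth $t$ is at most
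$$n^{\theta+d\epsilon'+K_0\eta^\theta}\,2^{M_t}.$$
Choose $\theta$, then $\eta$ and $\epsilon'$, so that the exponent is below $\epsilon/2$. Each internal node has two children, which gives (4). ∎

### B.3. Proof of Theorem 3

Theorem 2 controls the mass of leaves that stop early. Lemmas 3 and 4 control the diameters.

Let $\hat\mu_U$ be the prediction of $\mathcal T_U$, and let $\bar\mu_U$ equal $\bar\mu_C$ on each leaf $C$. Write $\mathbb E_U$ for expectation over the masks. The trees are i.i.d. given the sample and are bounded by $\max_i|Y_i|$. Section 2.2 and the inequalities of Jensen and Minkowski therefore give
$$\mathrm{MSE}\le\mathbb E\bigl(\mathbb E_U\|\hat\mu_U-\mu\|\bigr)^2+K(\log n)/B. \tag{A.7}$$

Put $\ell=\lceil\log_2(n/k)\rceil$ and $T=\lfloor K_0\log n\rfloor$. For large $K_0$, we have $\mathbb P(M_T<\ell)\le n^{-2}$. We may fix a sample and a bootstrap draw for which $\mathcal E$ and (4) hold. Indeed, with $\nu=4$ the complement contributes $O(1/n)$ to (A.7).

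**Step 1: Estimation error.** By (A.2), each leaf contributes at most $KL^4/n$ to $\|\hat\mu_U-\bar\mu_U\|^2$. Each depth has at most $n/k$ internal nodes. For the capped forest, this gives
$$\mathbb E_U\|\hat\mu_U-\bar\mu_U\|^2\le n^{o(1)}/k. \tag{A.8}$$

Now consider the uncapped forest with $k\ge n^{2/(s+2)}L^6$. Every internal node has $D(C)\ge(k/2n)^{1/s}\ge h$. Its longest informative side is offered with probability $m/d$, and then Lemma 3(i) shrinks the mass by a factor of at most $1-c$. This can happen at most $K\log n$ times on a branch.

For large $K_0$, a binomial tail bound shows that the branch of any fixed point exceeds depth $T$ with probability at most $n^{-2}$. Leaves deeper than $T$ therefore contribute at most $4L^2n^{-2}$, and (A.8) holds again.

**Step 2: Approximation error.** Suppose that $M_T\ge\ell$. For $r<\ell$, consider the leaves at depths $t$ with $M_t=r$. By (4), their total mass is at most
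$$(T+1)\,n^\epsilon2^r\cdot2k/n\le n^{2\epsilon}2^{r-\ell}.$$
Every other point lies in a node at a depth $t\le T$ with $M_t=\ell$.

On any node $C$ we have $|\bar\mu_U-\mu|\le KD(C)$. Lemma 3(ii) gives
$$\|\bar\mu_U-\mu\|\le Kn^{2\epsilon}\Bigl(h+\sum_{r=0}^{\ell}2^{(r-\ell)/2}\,2^{-\min_jZ_{r,j}}\Bigr).$$
Since $s\ge2$, we have $\lambda\ge2^{-1/2}$, and so $2^{(r-\ell)/2}\lambda^r\le\lambda^\ell$. Because $\epsilon$ is arbitrary, Lemma 4 yields
$$\mathbb E_U\|\bar\mu_U-\mu\|\le n^{o(1)}\bigl(k^{-1/2}+\lambda^\ell\bigr).$$
Finally, $\lambda^{2\ell}\le(k/n)^a$. Together with (A.7) and (A.8), this proves (5). ∎

### B.4. Proof of Corollary 1

The upper bound follows from Theorem 3 and Proposition 1.

For the lower bound, fix $\beta\in(1,2)$. The class contains all sums of $s^{-1}\sum_{j\in S}(x_j-\frac12)$ and a function of $x_S$ in a sufficiently small Hölder ball of order $\beta$. The minimax MSE over such a ball is at least $cn^{-2\beta/(s+2\beta)}$ (Stone 1982). Let $\beta\downarrow1$. ∎

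### B.5. Proof of Theorem 4

We run the usual impurity contraction on informative time. By Jensen's inequality, $\mathrm{MSE}\le\mathbb E\,\mathbb E_U\|\hat\mu_U-\mu\|^2$ for every $B$. We condition as in Appendix B.3, and (A.8) still holds.

Let $\mathcal R_t$ be the sum of $\mathcal V(C)$ over the nodes at depth $t$. It is nonincreasing in $t$. Given that the next mask is informative, it contains the best informative coordinate of a given node with probability $q_1/q$. In that case, (A.3) and Assumption 3 show that the selected cut has
$$\Lambda^2/n\ge(1-\epsilon)\alpha\,\mathcal V(C)-K_\epsilon L^4/n .$$
There are at most $n/k$ internal nodes per depth. With $T_r=\min\{t:M_t=r\}$, induction gives
$$\mathbb E_U\mathcal R_{T_r}\le\{1-(1-\epsilon)\alpha q_1/q\}^r+rK_\epsilon L^4/k .$$

Let $r\le\ell$, so that $T_r\le T$ with probability at least $1-n^{-2}$. By (4), the leaves at depths below $T_r$ then have total mass at most $n^{2\epsilon}2^rk/n$. Since $\mathcal V(C)\le|C|$, we conclude that
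$$\mathbb E_U\|\bar\mu_U-\mu\|^2\le n^{o(1)}\bigl(2^{-a'r}+2^rk/n+1/k\bigr).$$
Take $r=\lfloor\log_2(n/k)/(1+a')\rfloor$ to obtain the stated bound. Finally, $q\le sq_1$ gives $a'\ge\alpha/s$, and the last assertion follows by substitution. ∎

## C. Additional proofs and technical details

### C.1. Proof of Proposition 1

The increments of $q_r$ are
$$q_r-q_{r-1}=\frac md\prod_{i=1}^{r-1}\Bigl(1-\frac{m-1}{d-i}\Bigr)_+ .$$
They are nonincreasing, so $q_r/q\ge r/s$. Also $r(1-2^{-1/r})\ge1/2$. This proves that $\lambda\le1-1/(2s)$.

Under (6), each increment is at most $\varrho$ times the previous one, where $\varrho$ is either $2^{-1/2}$ or $1-(\log4)/s$. Hence $q_{r+1}/q_r\le(1-\varrho^{r+1})/(1-\varrho^r)$, and so
$$q_r/q\ge(1-\varrho^r)/(1-\varrho^s).$$
It suffices to show that $\phi(r)=(1-\varrho^r)(1-2^{-1/r})$ is at least $\phi(s)$ on $[1,s]$.

The function $y/(e^y-1)$ is decreasing, so $\log\phi$ is concave in $\log r$. It is therefore enough to check that $\phi(1)\ge\phi(s)$. If $\varrho=2^{-1/2}$, this follows from $\phi(1)=\phi(2)$ and concavity. If $\varrho=1-(\log4)/s$, then $\phi(1)=(\log2)/s\ge1-2^{-1/s}\ge\phi(s)$. ∎

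### C.2. Proof of Lemma 1

Work in the Poisson model. Outside an event of superpolynomially small probability, all $\xi_i$ and $|Y_i|$ are at most $\log n$. Truncating at this level changes the expected sums by $O(1)$.

Apply Bernstein's inequality to the truncated marks $\xi$, $\xi Y^+$ and $\xi Y^-$ on each box with endpoints in $n^{-1}\mathbb Z$. The deviation is at most $K(\sqrt{n|E|}\log n+\log^4n)$, except with probability $2e^{-\log^2n}$. There are polynomially many such boxes. Every box lies between two of them whose masses differ by $O(1/n)$. This proves (A.1).

If $n|E|\ge4L^2$, then $N(E)\ge n|E|/2$, and (A.2) follows from
$$\bar Y_E-\bar\mu_E=\{W_1(E)-\bar\mu_EW_0(E)\}/N(E).$$
Otherwise, use $|\bar Y_E-\bar\mu_E|\le2L$.

For (A.3), note that (A.1) gives $|\sqrt{N(E)}-\sqrt{n|E|}|\le L$. The prefactor in (2) is $yy'/\sqrt{y^2+y'^2}$, evaluated at the square roots of the two child weights. This function is 1-Lipschitz in each variable and is at most $\min(y,y')$. First replace the weights, and then replace the means using (A.2). Each replacement costs $O(L^2)$. If a child is empty, then $\Lambda\le KL$ directly. ∎

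### C.3. Proof of Lemma 2

We track the distance of the process from a barrier over dyadic blocks of scales. This distance is nearly a martingale, and the slow condition removes a fixed fraction of its expectation in each block.

**Step 1: One Brownian block.** Let $(\mathsf B,\mathsf B')$ be a centered planar Brownian motion on $[0,1]$, with arbitrary correlation and with both variances at least $\sigma^2$. For $y>0$, let $F=\{\sup\mathsf B\le y\}$. The reflection principle gives $\mathbb P(F)\le y/\sigma$.

The measure $d\widetilde{\mathbb P}=y^{-1}(y-\mathsf B_1)\mathbf 1_F\,d\mathbb P$ is a probability measure. Under it, $y-\mathsf B$ is a scaled three-dimensional Bessel process started at $y$ (Revuz and Yor 1999, Chapter VI). Thus $y-\mathsf B_1$ is distributed as the Euclidean norm of $(y,0,0)+\mathcal N$, where $\mathcal N$ has three independent coordinates with the original law of $\mathsf B_1$. In this representation, $-\mathsf B_1\ge\mathcal N_1$.

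After changing the sign of $\mathsf B'$ if necessary, write $\mathsf B'=-\beta\mathsf B+\mathsf B''$, with $\beta\ge0$ and $\mathsf B''$ independent of $\mathsf B$. Under $\widetilde{\mathbb P}$, the variable $\mathsf B'_1$ dominates $\beta\mathcal N_1+\mathsf B_1''$, which is centered normal with variance at least $\sigma^2$. So
$$\widetilde{\mathbb P}(|\mathsf B'_1|>3H)\ge p_0>0,$$
where $p_0$ depends only on $H/\sigma$. With $\psi=y^{-1}(y-\mathsf B_1+\delta)\mathbf 1_F$, we obtain
$$\mathbb E\psi\le1+\delta/\sigma,\qquad\mathbb E[\psi;\,|\mathsf B_1'|\le3H]\le1-p_0+\delta/\sigma. \tag{A.9}$$
Both bounds also hold for $y=\infty$, where $\psi=1$. Choose $\delta$ and $c_1\in(0,1]$ so that
$$(1+2\delta/\sigma)(1-p_0+2\delta/\sigma)\le2^{-c_1}.$$

**Step 2: Transfer to the Poisson model.** The pair $(G_A,G_{A'})$ is a centered Lévy process whose coordinates have variances in $[\sigma^2,K]$ per unit length. Take its increments over an interval of length $u$, in either direction and with either sign. Rescale time by $u$ and space by $\sqrt u$.

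We claim that this rescaled pair satisfies (A.9), with $2\delta/\sigma$ in place of $\delta/\sigma$, for all $y\ge\delta$, once $nu\min(|A|,|A'|)$ is large.

Suppose not. Then there is a sequence of counterexamples along which $nu\min(|A|,|A'|)\to\infty$, the covariance matrices converge, and $y$ converges in $[\delta,\infty]$. The marks have bounded third moments, so the functional central limit theorem applies. Both functionals in (A.9) are upper semicontinuous in the path and in $y$. They are bounded by $2+|\mathsf B_1|/\delta$, so they are uniformly integrable. Passing to the limit contradicts (A.9).

**Step 3: Iteration.** Fix the signs in (A.4) and one side of $z$, and put $G(u)=\varsigma\{G_A(z\pm u)-G_A(z)\}$. Let $u_i=2^i\underline u$ for $0\le i\le J:=\lfloor\log_2(\bar u/\underline u)\rfloor$, and define
$$\Delta_i=2\delta\sqrt{u_i}-G(u_i).$$
Let $E_i$ be the event that the constraints on this side hold on $[\underline u,u_i]$. On $E_i$ we have $y:=\Delta_i/\sqrt{u_i}\ge\delta$.

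Let $(\mathsf B,\mathsf B')$ now denote the rescaled increments over $[u_i,2u_i]$, which are independent of the past. On $E_{i+1}$ we have $\sup\mathsf B\le y$. Since $2\sqrt2-2<1$, we also have $\Delta_{i+1}\le\Delta_i\psi$. On the slow side, $E_{i+1}$ further implies $|\mathsf B'_1|\le(1+\sqrt2)H\le3H$.

By Step 2, each block multiplies $\mathbb E[\Delta_i;E_i]$ by at most $1-p_0+2\delta/\sigma$ on the slow side. On the other side, it multiplies it by at most $1+2\delta/\sigma$. Moreover,
$$\mathbb E[\Delta_0;E_0]\le K\sqrt{\underline u},\qquad\mathbb P(E_J)\le\mathbb E[\Delta_J;E_J]/(\delta\sqrt{u_J}).$$
The two sides are independent, so their joint probability is at most $K2^{-J}2^{-c_1J}$. Summing over the four choices of signs proves the lemma. ∎

### C.4. Proof of Lemma 3

*Part (i).* Consider an informative side of length $w$. Let $g$ be the average of $\mu$ over the other coordinates of $C$. Then $g'$ has constant sign, $c_0\le|g'|\le1/c_0$, and $g'$ oscillates by at most $\omega(w)$.

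The difference between the child means is the integral of $g'$ against a triangular kernel of total mass $w/2$. Hence
$$\Lambda=\tfrac12\sqrt{n|C|}\;w\sqrt{v(1-v)}\;\tilde g(v),$$
where $\tilde g(v)$ is a weighted average of $|g'|$.

The midpoint of the longest offered informative side has $\Lambda\ge cL^3$. By (A.3), the selected cut attains at least $1-K/L$ times the largest offered value of $\Lambda$. In particular, it is informative. Comparing it with the midpoint of that longest side gives $w\sqrt{v(1-v)}\ge cw^*$. Comparing it with the midpoint of its own side gives
$$2\sqrt{v(1-v)}\ge1-K\{\omega(w)+1/L\}.$$
These two inequalities prove (i).

*Part (ii).* Follow a branch. Let $2^{-y_j}$ be the current length of side $j\in S$, and let $Z$ be the current greedy count vector. Put $\bar y=\log_2(1/h)$ and
$$e_j=\bigl(\min\{Z_j,\bar y\}-y_j\bigr)_+,\qquad\Psi=\sum_{j\in S}e_j^2 .$$
The $y_j$ never decrease. Thus $\Psi$ cannot increase at a step that offers no informative side of length at least $h$.

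At any other step, suppose that CART cuts coordinate $i$ while the greedy process increments $j$. Part (i) gives $y_i\le y_j+K$, and greediness gives $Z_j\le Z_i$. Hence $e_j\le e_i+K$.

Fix $\theta\in(0,1)$. By (i), there is $w_\theta>0$ such that $y_i$ increases by at least $1-\theta$ whenever side $i$ is shorter than $w_\theta$. In that case, if $i\ne j$, the increase in $\Psi$ is at most
$$2e_j+1-2(1-\theta)e_i+1\le2\theta\bar y+K.$$
If $i=j$, then $e_i$ increases by at most $\theta$, and the same bound holds.

Since $v\in[c,1-c]$, at most $K_\theta$ of these steps cut a side of length at least $w_\theta$. Each adds at most $2\bar y+1$ to $\Psi$.

Up to depth $K_0\log n$, we therefore have $\Psi\le K\theta\log^2n$ for large $n$. For small $\theta$ this gives $\max_je_j\le\epsilon\log_2n$, which is (ii). ∎

### C.5. Proof of Lemma 4

For $\theta\in(0,1]$, put
$$\Psi_r=\Bigl(\sum_{j\in S}2^{-\theta Z_{r,j}}\Bigr)^{1/\theta}\ \ge\ 2^{-\min_jZ_{r,j}}.$$
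Order the coordinates by increasing count, and let $v_1\ge\dots\ge v_s$ be their shares of the sum. The next informative mask increments the $i$th coordinate with probability $(q_i-q_{i-1})/q$. This multiplies $\Psi_r$ by
$$\{1-v_i(1-2^{-\theta})\}^{1/\theta}\le e^\theta\,2^{-v_i}.$$

The function $v\mapsto\sum_i(q_i-q_{i-1})2^{-v_i}/q$ is convex on the ordered simplex. The extreme points of that simplex are the uniform distributions on initial segments. So the maximum of this function is exactly $\lambda$ in (3).

It follows that $\mathbb E\Psi_r\le s^{1/\theta}e^{\theta r}\lambda^r$. Take $\theta=r^{-1/2}$ for $r\ge1$; the case $r=0$ is immediate. ∎
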